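# Pareto front approximation with a fixed penalty parameter: a multi-objective method of multipliers for convex problems

Claude

*Autonomous unpublished manuscript*

*2020 MSC:* 90C29, 90C25, 90C30

*Keywords:* Multi-objective optimization; Method of multipliers; Fixed penalty; Pareto front approximation; Convergence rate

**Abstract.** We study smooth convex multi-objective problems whose feasible set is bounded and has a Slater point. We first show that sharing one multiplier vector along the Pareto front can force the penalty parameter of an augmented Lagrangian method to diverge. We then prove that every fixed penalty suffices, without scalarization, if each point has its own multipliers and their update is damped. Subproblems may be solved by any descent method, to tolerance $k^{-3}$ at iteration $k$. The objective vectors converge, and the infeasibility and weak Pareto gap of the last iterate are $O(k^{-1+\delta})$ for every $\delta>0$. The worst-case exponent cannot exceed one, and damping cannot be dropped. Finally, we run the method on growing subsets of the objectives, with schedules indexed by a triangulated simplex. With a continuous inner solver and a sufficiently fine triangulation, $O(K)$ multiplier updates per point approximate the entire Pareto front within $O(K^{-1+\delta})$.

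## 1. Introduction

A problem with conflicting objectives has a whole family of optimal trade-offs, and a user typically wants to see all of them before choosing one. Scalarization methods compute them through a family of single-objective problems (Pascoletti and Serafini, 1984). Descent methods work directly with the vector of objectives and require no weights (Fliege and Svaiter, 2000).

For constrained problems, Cocchi and Lapucci (2020) combined descent methods with an augmented Lagrangian. Cocchi, Lapucci and Mansueto (2021) turned that scheme into FRONT-ALAMO, which evolves a list of points and explores by descending on subsets of the objectives. All points share one penalty parameter and one multiplier vector. The limit points are proved to be feasible and Pareto-stationary. The analysis allows the penalty to diverge, gives no rate, and does not determine which part of the front is reached.

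The main reason for using multipliers, however, is to avoid large penalties. On scalar convex problems that admit a Lagrange multiplier, the method of multipliers converges with every constant penalty (Rockafellar, 1976). With exact subproblem solutions, its residual is $O(1/k)$ (Brézis and Lions, 1978; Güler, 1991). These results rest on ascent of one dual function. A multi-objective descent solver implicitly selects new weights in each subproblem, so the dual function changes at every iteration.

In this paper we establish a fixed-penalty theory in spite of this difficulty. For convex problems with a bounded feasible set and a Slater point, we prove the following.

i) With common multipliers, approximating the front to accuracy $\eta$ can require a penalty of order $1/\eta$, whatever the update rule (Proposition 3.1).

ii) With individual, damped multipliers and tolerances $k^{-3}$, the method converges for every fixed penalty and every descent solver. The last-iterate rate is $O(k^{-1+\delta})$ for every $\delta>0$ (Theorem 4.5).

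iii) Runs on nested subsets of the objectives approximate the entire front at the same rate, up to a computable spread term. For continuous solvers, this term vanishes as the family of runs is refined (Theorem 4.7).

iv) Neither damping nor descent can be dropped, and the worst-case exponent cannot exceed one. Among residual bounds independent of the number of objectives, the optimal rate is $k^{-1/2}$ (Theorem 4.5 and Section 5).

The main step is the passage from $k^{-1/2}$ to $k^{-1+\delta}$. The objectives can increase by roughly the sum of the squared residuals, which the former rate just fails to control. We obtain the latter from a combinatorial lemma, applied after coloring each iteration by the orders of magnitude of its implicit weights.

The closest rate result that we know is due to Luo, Shu and Yang (2025). They design a specific accelerated primal-dual scheme for linear equality constraints, which computes one solution at rate $O(1/k)$, or $O(1/k^2)$ under strong convexity. For list-based methods, Fliege and Vaz (2016), Lapucci, Mansueto and Pucci (2024) and Cristofari et al. (2025) prove stationarity guarantees, in the last two cases without constraints. The correspondence between subsets of objectives and faces of a simplex is known from the study of Pareto sets (Lovison and Pecci, 2014; Hamada et al., 2020). Here we apply it to the iterates of an algorithm. We know of no earlier fixed-penalty convergence theorem for a multi-objective augmented Lagrangian method with an arbitrary descent solver.

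Section 2 collects definitions and known facts. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 contains worst-case examples, and Section 6 concludes.

## 2. Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T\quad\text{s.t.}\quad g(x)\le0,\tag{1}$$

where $F$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. The feasible set is $\Omega$. Vector inequalities and maxima are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The unit simplex of $\mathbb R^m$ is $\Delta$. For nonempty $I\subseteq\{1,\dots,m\}$, we write $F_I=(f_j)_{j\in I}$ and $\Delta_I=\{\lambda\in\Delta:\lambda_j=0\ \forall j\notin I\}$.

**Definition 2.1.** A point $z$ *dominates* $x$ if $F(z)\le F(x)$ and $F(z)\ne F(x)$. A feasible $x$ is *Pareto optimal* if no feasible point dominates it, and *weakly Pareto optimal* if no feasible $z$ satisfies $F(z)<F(x)$. The *Pareto front* is the image of the Pareto optimal points under $F$.

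**Definition 2.2.** A point $x$ is *$\varepsilon$-stationary* for the components $I$ of a smooth map $H$ if $\min_{\|d\|\le1}\max_{j\in I}\nabla H_j(x)\cdot d\ge-\varepsilon$. By the minimax theorem, this means that

$$\Big\|\sum_j\lambda_j\nabla H_j(x)\Big\|\le\varepsilon\quad\text{for some }\lambda\in\Delta_I.\tag{2}$$

**Definition 2.3.** For $\tau>0$ and $\mu\ge0$, the *augmented Lagrangian* and the *residual* are

$$\mathcal L(x,\mu)=F(x)+\frac{\|\max\{0,\mu+\tau g(x)\}\|^2-\|\mu\|^2}{2\tau}\,e,\qquad u(x,\mu)=\max\{g(x),-\mu/\tau\}.$$

This is the function of Cocchi and Lapucci (2020), up to a term independent of $x$. With $u=u(x,\mu)$, componentwise minimization gives

$$\mathcal L(x,\mu)=F(x)+\big(\mu\cdot u+\tfrac\tau2\|u\|^2\big)e\le F(x)+\big(\mu\cdot v+\tfrac\tau2\|v\|^2\big)e\quad\forall v\ge g(x).\tag{3}$$

Moreover, the vector $\nu=\mu+\tau u=\max\{0,\mu+\tau g(x)\}$ satisfies

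$$\nu\cdot u=\nu\cdot g(x),\qquad\nabla_x\mathcal L_j(x,\mu)=\nabla f_j(x)+\sum_i\nu_i\nabla g_i(x).\tag{4}$$

We use two known results.

**Lemma 2.1** (Fliege and Svaiter, 2000, Theorem 1). *Multi-objective steepest descent with Armijo line search, applied to a continuously differentiable map, increases no component. If the initial level set is bounded, it either stops at a stationary point or has a stationary accumulation point.*

**Lemma 2.2** (Sperner, 1928). *Label each vertex $w$ of a triangulation of $\Delta$ with an index $j$ such that $w_j>0$. Then some simplex of the triangulation carries all $m$ labels.*

## 3. The algorithm

We first explain why the multipliers cannot be shared.

**Proposition 3.1.** *Let $F(x)=(-x_1,-2x_2)$ and $g(x)=(\|x\|^2-1)/2$. Take any $\tau_k>0$, $\mu^k\ge0$ and $\varepsilon_k\to0$. Suppose that $y^k$ and $z^k$ are both $\varepsilon_k$-stationary for the augmented Lagrangian with parameters $\tau_k,\mu^k$, and that they converge to the Pareto optimal points $(1,0)$ and $(0,1)$, respectively. Then*

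$$\liminf_{k\to\infty}\ \tau_k|g(y^k)-g(z^k)|\ge1.$$

*In particular, $\tau_k\to\infty$.*

**Proof.** By (2) and (4), an $\varepsilon_k$-stationary point $x$ satisfies $\|\nu x-(\lambda_1,2\lambda_2)\|\le\varepsilon_k$ for some $\lambda\in\Delta$. Along $y^k$, this implies that $\nu$ is bounded, then that $\lambda_2\to0$, and finally that $\nu\to1$. Likewise, $\nu\to2$ along $z^k$. The two values of $\nu$ differ by at most $\tau_k|g(y^k)-g(z^k)|$, and $g(y^k),g(z^k)\to0$. □

Since $g$ is locally Lipschitz, accuracy $\eta$ at both ends of this front requires a penalty of order $1/\eta$. We therefore work with *states* $(x,\mu)$, in which each point carries its own multipliers.

**Definition 3.1.** An *admissible solver* maps $(x,\mu,I,\varepsilon)$ to a point $x^+=\mathtt{Solve}(x,\mu,I,\varepsilon)$ that is $\varepsilon$-stationary for $\mathcal L_I(\cdot,\mu)$ and satisfies $\mathcal L_I(x^+,\mu)\le\mathcal L_I(x,\mu)$. It is *continuous* if $x^+$ depends continuously on $(x,\mu)$.

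From now on, the penalty $\tau>0$ and the damping factor $\gamma\in(0,1)$ are fixed and arbitrary, and $h=\gamma\tau$.

> **Algorithm 1: Multi-objective method of multipliers**
>
> **Input:** $x^0$, $\mu^0\ge0$, an index set $I$, tolerances $\{\varepsilon_k\}$.
>
> For $k=1,2,\dots$:
> 1. Set $x^k=\mathtt{Solve}(x^{k-1},\mu^{k-1},I,\varepsilon_k)$.
> 2. Set $u^k=u(x^k,\mu^{k-1})$ and $\mu^k=\mu^{k-1}+hu^k$.

For real $t\ge0$, the *state at time $t$* of a run is defined by linear interpolation between its states at times $\lfloor t\rfloor$ and $\lceil t\rceil$.

To construct the front, we borrow from FRONT-ALAMO the idea of descending on a subset of the objectives before considering all of them.

> **Algorithm 2: Fixed-penalty front method**
>
> **Input:** $x^0$, $\mu^0\ge0$, an integer $K\ge1$, a triangulation $\mathcal T$ of $\Delta$.
>
> For each vertex $w$ of $\mathcal T$:
> 1. Order its entries as $w_{j_1}\ge\dots\ge w_{j_m}$, put $w_{j_{m+1}}=0$, and set $(x,\mu)=(x^0,\mu^0)$.
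> 2. For each stage $l=1,\dots,m$:
>    - set $I_l=\{j_1,\dots,j_l\}$ and $t_l=Kl\,(w_{j_l}-w_{j_{l+1}})$;
>    - run Algorithm 1 from $(x,\mu)$ on $I_l$ for $\lceil t_l\rceil$ iterations, with $\varepsilon_k=K^{-3}$;
>    - replace $(x,\mu)$ by the state at time $t_l$.
> 3. Set $x(w)=x$.
>
> **Output:** the set $X^K$ of nondominated points among the $x(w)$, and
> $$\Gamma=\max\{\|F(x(w))-F(x(w'))\|_\infty:\ w,w'\text{ are vertices of one simplex of }\mathcal T\}.$$

**Remark 3.1.** The vector $w$ only determines when each objective enters the run. Since $\sum_lt_l=K$, each point requires at most $K+m$ multiplier updates. The quantity $\Gamma$ is an analogue of the $\Gamma$-spread metric of Custódio et al. (2011).

## 4. Convergence analysis

We first show that the algorithms are well defined. We then study a single run, and finally the whole front. Throughout, the solver is admissible and the following assumption holds.

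**Assumption 4.1.** All $f_j$ and $g_i$ are convex, $\Omega$ is bounded, and $g(\hat x)\le-\sigma e$ for some $\hat x$ and some $\sigma>0$.

### 4.1. Boundedness and well-definedness

Let $V(x)=\max\{0,g_1(x),\dots,g_p(x)\}$. By convexity, $\hat x+\frac{\sigma}{\sigma+V(x)}(x-\hat x)$ is feasible. Hence

$$\|x-\hat x\|\le\operatorname{diam}(\Omega)\,\big(1+V(x)/\sigma\big).\tag{5}$$

Put $\ell=\max_j\|\nabla f_j(\hat x)\|$ and $G=(\ell+1)\operatorname{diam}\Omega$. Fix $B\ge G/\sigma+G^2/(2\tau\sigma^3)$ large enough that the initial state belongs to

$$Z=Y\times\{\mu\ge0:\|\mu\|\le B\},\qquad\text{where }Y=\{x:g(x)\le(B/\tau)e\}.$$

These sets are convex, and they are compact by (5). Let $D=\operatorname{diam}Y$. For a run of Algorithm 1 and $k\ge1$, write

$$r_k=\|u^k\|,\qquad\nu^k=\mu^{k-1}+\tau u^k=\mu^k+(\tau-h)u^k.$$

Let $\lambda^k\in\Delta_I$ be the weights given by (2) at $x^k$.

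**Lemma 4.1.** *A run that starts in $Z$ and has $\varepsilon_k\le1$ remains in $Z$. For $k\ge1$, it satisfies $\|\nu^k\|\le B$, $r_k\le2B/\tau$, and*

$$\lambda^k\cdot\big(F(x^k)-F(z)\big)\le\nu^k\cdot(v-u^k)+D\varepsilon_k\qquad\forall z\in Y,\ v\ge g(z).\tag{6}$$

**Proof.** By (4), the convex function $\lambda^k\cdot F+\nu^k\cdot g$ has gradient of norm at most $\varepsilon_k$ at $x^k$. Thus, for every $z$,

$$\lambda^k\cdot F(x^k)+\nu^k\cdot u^k\le\lambda^k\cdot F(z)+\nu^k\cdot g(z)+\varepsilon_k\|z-x^k\|.\tag{7}$$

Take $z=\hat x$. Using (5) and $V(x^k)\le r_k$, we get

$$\nu^k\cdot u^k+\sigma\|\nu^k\|\le(\ell+1)\|x^k-\hat x\|\le G(1+r_k/\sigma).$$

Suppose that $\|\nu^k\|>\|\mu^{k-1}\|$. The identity $2\tau\,\nu^k\cdot u^k=\|\nu^k\|^2-\|\mu^{k-1}\|^2+\tau^2r_k^2$ then gives

$$\sigma\|\nu^k\|\le G+Gr_k/\sigma-\tau r_k^2/2\le G+G^2/(2\tau\sigma^2)\le\sigma B.$$

Hence $\|\mu^{k-1}\|\le B$ always implies $\|\nu^k\|\le B$. Since $\mu^k=(1-\gamma)\mu^{k-1}+\gamma\nu^k$ and $\tau g(x^k)\le\nu^k$, the bounds follow by induction. Inequality (6) follows from (7). □

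In particular, a solver need only be defined on $Z$.

**Proposition 4.2.**

(a) *Steepest descent with Armijo line search, stopped at the first $\varepsilon$-stationary point, terminates finitely for $\varepsilon>0$ and is admissible.*

(b) *If all $\nabla f_j$ and $\nabla g_i$ are locally Lipschitz, a fixed number of constant-stepsize steepest descent steps, depending on $\varepsilon$, defines a continuous admissible solver on $Z$.*

**Proof.** For $\mu\ge0$ with $\|\mu\|\le B$, we have

$$\mathcal L_j(z,\mu)\ge f_j(\hat x)-\ell\|z-\hat x\|+\tfrac\tau2V(z)^2-B^2/(2\tau).$$

The right side is coercive by (5). Hence one ball $Y'$ contains the sets $\{z:\mathcal L_j(z,\mu)\le\mathcal L_j(x,\mu)\}$ for all $j$ and all $(x,\mu)\in Z$. Part (a) follows from Lemma 2.1 and the continuity of the gradients.

For (b), let $-d(z,\mu)$ be the least-norm element of $\operatorname{conv}\{\nabla\mathcal L_j(z,\mu):j\in I\}$. This map is continuous, and $\nabla\mathcal L_j\cdot d\le-\|d\|^2$ for $j\in I$. The gradients are bounded and Lipschitz on a ball larger than $Y'$, uniformly in $\mu$. So there is a uniform $\alpha>0$ such that the step $z\mapsto z+\alpha d$, for $z\in Y'$, decreases every component of $\mathcal L_I$ by at least $\alpha\|d\|^2/2$.

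Starting from $z^0=x$, this iteration stays in $Y'$. For each $q$, some $i<q$ has $\|d^i\|^2=O(1/q)$. Let $\lambda$ be the weights representing $-d^i$. By convexity, $\lambda\cdot\mathcal L$ can decrease by at most $\|d^i\|\operatorname{diam}Y'$ from its value at $z^i$. Therefore $\|d^q\|^2=O(q^{-1/2})$, uniformly on $Z$. For large fixed $q$, the point $z^q$ is thus $\varepsilon$-stationary, and it depends continuously on $(x,\mu)$. □

### 4.2. Convergence of a single run

Consider a run that starts in $Z$ and has $\varepsilon_k\le k^{-3}$. In the proofs of this subsection, we write $F$ for $F_I$. Let $u^0$ be any vector with $u^0\ge g(x^0)$, and put $r_0=\|u^0\|$. For $0\le a\le b$, define

$$S(a,b)=F(x^a)-F(x^b)+\Big[\frac\tau2(r_a^2-r_b^2)-\sum_{a\le k<b}\mu^k\cdot(u^{k+1}-u^k)\Big]e.\tag{8}$$

By (3) with $v=u^k$, and by admissibility,

$$S(k,k+1)\ge\mathcal L(x^k,\mu^k)-\mathcal L(x^{k+1},\mu^k)\ge0.$$

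Thus $S$ is nonnegative and additive over adjacent intervals. Summation by parts gives

$$\begin{aligned}\sum_{a\le k<b}\mu^k\cdot(u^{k+1}-u^k)&=\mu^b\cdot u^b-\mu^a\cdot u^a-h\sum_{a<i\le b}r_i^2\\&=\mu^a\cdot(u^b-u^a)-h\sum_{a<i\le b}u^i\cdot(u^i-u^b)\\&=\mu^b\cdot(u^b-u^a)-h\sum_{a<i\le b}u^i\cdot(u^i-u^a).\end{aligned}\tag{9}$$

The first expression and $S\ge0$ bound the increase of the objectives:

$$F(x^b)\le F(x^a)+\Big[\frac\tau2r_a^2+B(r_a+r_b)+h\sum_{a<i\le b}r_i^2\Big]e.\tag{10}$$

To absorb the tolerances, set $R_k=r_k^2+6D/(hk^2)$ for $k\ge1$.

**Lemma 4.3.** *For $k\ge1$ and $1\le a<b$,*

$$r_{k+1}^2\le r_k^2+\frac{2D\varepsilon_k}{h},\qquad\frac{1-\gamma}{\gamma}\|u^{k+1}-u^k\|^2\le R_k-R_{k+1},\tag{11}$$

$$\frac2h\lambda^a\cdot S(a,b)\le\sum_{a<i\le b}\|u^i-u^b\|^2+2(b-a)(R_a-R_b),\tag{12}$$

$$\frac2h\lambda^b\cdot S(a,b)\ge\sum_{a<i\le b}\|u^i-u^a\|^2-(b-a)(R_a-R_b).\tag{13}$$

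**Proof.** Apply (6) at $k=a$ with $(z,v)=(x^b,u^b)$, and insert the second expression of (9) in (8). This gives

$$\lambda^a\cdot S(a,b)\le(\tau-h)u^a\cdot(u^b-u^a)+\frac\tau2(r_a^2-r_b^2)+h\sum_{a<i\le b}u^i\cdot(u^i-u^b)+D\varepsilon_a.$$

Using $2y\cdot(y-z)=\|y\|^2-\|z\|^2+\|y-z\|^2$, we obtain

$$2\lambda^a\cdot S(a,b)+(\tau-h)\|u^b-u^a\|^2\le h\sum_{a<i\le b}\|u^i-u^b\|^2+h\sum_{a\le i<b}(r_i^2-r_b^2)+2D\varepsilon_a.\tag{14}$$

Next apply (6) at $k=b$ with $(z,v)=(x^a,u^a)$, and use the third expression of (9). The same calculation, after dropping the nonnegative term $(\tau-h)\|u^b-u^a\|^2$, yields

$$2\lambda^b\cdot S(a,b)\ge h\sum_{a<i\le b}\|u^i-u^a\|^2-h\sum_{a<i<b}(r_a^2-r_i^2)-2D\varepsilon_b.\tag{15}$$

For $(a,b)=(k,k+1)$, inequality (14) and $S\ge0$ give

$$r_{k+1}^2+\frac{1-\gamma}\gamma\|u^{k+1}-u^k\|^2\le r_k^2+\frac{2D\varepsilon_k}h.$$

Since $k^{-2}-(k+1)^{-2}\ge\frac34k^{-3}$, it follows that

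$$R_k-R_{k+1}\ge\frac{1-\gamma}\gamma\|u^{k+1}-u^k\|^2+\frac{2D}{hk^3}.$$

This proves (11). It also shows that $R_a-R_b$ is an upper bound for $2D\varepsilon_a/h$, for $2D\varepsilon_b/h$, and for $r_i^2-r_j^2$ whenever $a\le i\le j\le b$. Substitution in (14) and (15) proves (12) and (13). □

Inequalities (12) and (13) can be combined across iterations with comparable weights. The next lemma exploits this, however irregularly those iterations occur.

**Lemma 4.4.** *For every $\beta>0$, there are constants $A,P>0$, depending only on $\beta$, with the following property. Let $\{u^i\}$ be a sequence in a Euclidean space, and assign a color to each index. Let $E(a,b)\ge0$ be additive over adjacent intervals. Assume that*

$$\|u^{i+1}-u^i\|^2\le E(i,i+1)\quad\text{for all }i,\tag{H1}$$

*and that all indices $t_0\le\dots\le t_q$ of one color satisfy*

$$\sum_{t_0<i\le t_q}\|u^i-u^{t_0}\|^2\le2\sum_{l=1}^q\ \sum_{t_{l-1}<i\le t_l}\|u^i-u^{t_l}\|^2+(t_q-t_0)E(t_0,t_q).\tag{H2}$$

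*If $a<b$ and $M$ colors occur in $\{a,\dots,b\}$, then*

$$\|u^b-u^a\|^2\le AM^P(b-a)^\beta E(a,b).$$

**Proof.** Choose an integer $Q\ge39$, and then $P$, such that

$$2^{-\beta(Q-38)/31}\le Q^{-2},\qquad(1-Q^{-2})^P\le Q^{-2}.$$

Set $A=Q^2$. We use induction on $b-a$. Put $d=\|u^b-u^a\|/Q$. If $E(a,b)\ge d^2$, the claim holds. By (H1), this covers the case $b-a=1$. Assume therefore that $E(a,b)<d^2$, so every step has length less than $d$.

Set $a_0=a$. Let $a_l$ be the first index in $(a_{l-1},b]$ with $\|u^{a_l}-u^{a_{l-1}}\|\ge d$, for as long as one exists. This produces blocks $J_l=\{a_{l-1},\dots,a_l\}$, $l=1,\dots,q$. The points of each block form a set of diameter at most $3d$. Moreover,

$$\|u^{a_l}-u^{a_{l-1}}\|<2d,\qquad\|u^b-u^{a_q}\|<d.$$

Hence $Q<2q+1$, so $q\ge19$ and every block is shorter than the whole interval. If $J_l$ contains $M_l$ colors, the induction hypothesis gives

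$$d^2\le AM_l^P(a_l-a_{l-1})^\beta E(a_{l-1},a_l).\tag{16}$$

We must gain a factor $Q^2$ over this estimate. There are three cases.

*Case 1: $q\ge Q^2$.* Summing (16) over the blocks proves the claim.

*Case 2: $q<Q^2$, and every color is absent from some block.* Then some block misses at least $M/q$ colors, so it has $M_l\le(1-Q^{-2})M$. The claim follows from (16) and the choice of $P$.

*Case 3: some color occurs in every block.* Choose $t_l\in J_l$ of that color, and put $T_l=t_q-t_l$. The points of two consecutive blocks are at most $6d$ apart. Thus (H2), applied to $t_l,\dots,t_q$, gives

$$\sum_{t_l<i\le t_q}\|u^i-u^{t_l}\|^2\le73d^2T_l.$$

For $l<l'$, it follows that

$$T_{l'}\|u^{t_l}-u^{t_{l'}}\|^2\le2\sum_{t_{l'}<i\le t_q}\big(\|u^i-u^{t_l}\|^2+\|u^i-u^{t_{l'}}\|^2\big)\le292d^2T_l.$$

Consequently, $\|u^{t_l}-u^{t_{l'}}\|\ge25d$ implies $T_{l'}\le T_l/2$.

Start from $l=1$ and, while possible, move to the first later $l'\le q-2$ with $\|u^{t_l}-u^{t_{l'}}\|\ge25d$. Each move has length at most $31d$, and the process stops within $25d$ of $u^{t_{q-2}}$. The bounds on the blocks give $\|u^{t_{q-2}}-u^{t_1}\|\ge(Q-13)d$. There are therefore at least $(Q-38)/31$ moves.

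The block $J_{q-1}$ lies between $t_{q-2}$ and $t_q$, so

$$a_{q-1}-a_{q-2}\le T_{q-2}\le2^{-(Q-38)/31}(b-a).$$

The claim follows from (16) for this block and the choice of $Q$. □

We can now state the main result. The letter $C$ denotes constants that depend only on the problem and on $\tau,\gamma,B,\delta$. They do not depend on the solver, on $I$, or on the initial state in $Z$.

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $\tau>0$, $\gamma\in(0,1)$ and $\delta\in(0,1)$. Run Algorithm 1 from a state in $Z$, with any admissible solver and $\varepsilon_k\le k^{-3}$.*

(a) *For every $k\ge1$,*

$$V(x^k)\le r_k\le Ck^{-1+\delta},\qquad\max_{z\in\Omega}\min_{j\in I}\big(f_j(x^k)-f_j(z)\big)\le Ck^{-1+\delta}.$$

(b) *The sequence $F_I(x^k)$ converges. Every limit point of the bounded sequence $\{x^k\}$ is feasible and weakly Pareto optimal.*

(c) *We also have $r_k\le C'k^{-1/2}$, where $C'$ depends only on $B,D,\tau,\gamma$.*

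**Proof.** Fix $a,N\ge1$ and let $b=a+N$. The mean of $u^{a+1},\dots,u^b$ equals $(\mu^b-\mu^a)/(hN)$, so its norm is at most $2B/(hN)$. Hence

$$R_b\le2\max_{a\le i\le b}\|u^b-u^i\|^2+C_0N^{-2},\qquad C_0=8B^2/h^2+6D/h.\tag{17}$$

Note also that $R_1\le C_0$.

(a) Put $\beta=\delta/3$ and $\eta=N^{-4}$. Color the index $k$ by the vector

$$\big(\lceil\log_2\max\{\lambda_j^k,\eta\}\rceil\big)_{j\in I}.$$

There are at most $(1+4\log_2N)^m$ colors. If $s$ and $t$ have the same color, then $\lambda^t\le2\lambda^s+2\eta e$. Since $S$ is nonnegative and additive, indices $t_0\le\dots\le t_q$ of one color satisfy

$$\lambda^{t_q}\cdot S(t_0,t_q)\le2\sum_{l=1}^q\lambda^{t_{l-1}}\cdot S(t_{l-1},t_l)+2\eta\,e\cdot S(t_0,t_q).$$

Bound the left side by (13) and the sum on the right by (12). This proves (H2) for

$$E(s,t)=\kappa(R_s-R_t)+\frac{4\eta}h\,e\cdot S(s,t),\qquad\kappa=\max\Big\{5,\frac\gamma{1-\gamma}\Big\}.$$

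Condition (H1) follows from (11).

By Lemma 4.1, the vectors $S(k,k+1)$, $k\ge1$, are uniformly bounded. Thus $E(a,b)\le\kappa(R_a-R_b)+CN^{-3}$. Also $(1+4\log_2N)^{mP}\le CN^\beta$ and $2\beta<1$. Lemma 4.4 and (17) now give

$$R_{a+N}\le CN^{2\beta}(R_a-R_{a+N})+CN^{-2}.$$

Equivalently,

$$R_{a+N}-CN^{-2}\le\Big(1-\frac1{1+CN^{2\beta}}\Big)\big(R_a-CN^{-2}\big).\tag{18}$$

Iterating, and using that $R_k$ is nonincreasing, we obtain

$$R_k\le CN^{-2}+R_1\exp\Big(-\frac{\lfloor(k-1)/N\rfloor}{1+CN^{2\beta}}\Big).$$

Take $N=\lceil k^{1-3\beta}\rceil$. For large $k$, the fraction in the exponent is at least a constant times $k^\beta$. Hence $R_k\le Ck^{-2+2\delta}$, which gives the bound on $r_k$.

The feasibility bound follows from $g(x^k)\le u^k$. For $z\in\Omega$, inequality (6) with $v=0$ gives $\lambda^k\cdot(F(x^k)-F(z))\le Br_k+D\varepsilon_k$. This proves the gap bound.

(b) By (a) with $\delta<1/2$, the series $\sum r_k^2$ converges. Letting first $b\to\infty$ and then $a\to\infty$ in (10) gives $\limsup f_j(x^k)\le\liminf f_j(x^k)$ for each $j\in I$. The statement on limit points follows from (a).

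(c) By (11) and the Cauchy–Schwarz inequality, $\|u^b-u^i\|^2\le\kappa N(R_a-R_b)$ for $a\le i\le b$. Hence (18) holds with $2\kappa N$ in place of $CN^{2\beta}$ and $C_0N^{-2}$ in place of $CN^{-2}$.

Suppose that $R_a\le8C_0N^{-2}$. Since $7\exp(-2)<1$, after $\lceil2(1+2\kappa N)\rceil$ intervals of length $N$ the value of $R$ is at most $2C_0N^{-2}=8C_0(2N)^{-2}$. Applying this for $N=1,2,4,\dots$ shows that the level $2C_0N^{-2}$ is reached within $O(\kappa N^2)$ iterations. Thus $R_k=O(\kappa C_0/k)$. □

### 4.3. Approximation of the whole front

We must show that the progress made on a subset of the objectives survives when further objectives are added. This requires a notion of accuracy that is stable under interpolation.

**Definition 4.1.** A state $(x,\mu)\in Z$ is *$(I,\rho)$-accurate* if there are $\lambda\in\Delta_I$, $\nu\ge0$ and $u\ge g(x)$ such that $\|u\|\le\rho$, $\|\nu-\mu\|\le\tau\rho$, and

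$$\lambda\cdot F(x)+\nu\cdot u\le\lambda\cdot F(z)+\nu\cdot g(z)+\tau\rho^2\qquad\forall z\in Y.$$

Accuracy is preserved when $I$ or $\rho$ is enlarged. By (6), iterate $k\ge1$ of a run on $I$ is $(I,\rho)$-accurate whenever $r_k\le\rho$ and $D\varepsilon_k\le\tau\rho^2$.

**Lemma 4.6.** *From an $(I,\rho)$-accurate state, perform one iteration of Algorithm 1 on a set $I'\supseteq I$, with tolerance at most one. The new residual has norm at most $4\rho$. Every state on the segment between the old and the new state is $(I,5\rho)$-accurate.*

**Proof.** Let $\lambda,\nu,u$ certify the accuracy of $(x,\mu)$. Denote the new quantities by $x^+,u^+,\mu^+$, and put

$$r=\|u^+\|,\qquad W=\lambda\cdot\big(F(x^+)-F(x)\big)+\nu\cdot(u^+-u).$$

Accuracy, applied with $z=x^+$, gives $W\ge-\tau\rho^2$. Descent on $I$ and (3) give

$$W\le(\nu-\mu)\cdot(u^+-u)+\frac\tau2(\|u\|^2-r^2)\le2\tau\rho^2-\frac\tau2(r-\rho)^2.$$

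Therefore $r\le(1+\sqrt6)\rho\le4\rho$ and $W\le2\tau\rho^2$. Moreover, $\|\nu-\mu^+\|\le\tau\rho+hr\le5\tau\rho$. So $\lambda,\nu,u^+$ certify that the new state is $(I,5\rho)$-accurate.

For fixed $\lambda$ and $\nu$, the conditions of Definition 4.1 are convex in $(x,\mu,u)$. They thus hold along the whole segment. □

**Theorem 4.7.** *Let Assumption 4.1 hold, and let $\tau>0$, $\gamma\in(0,1)$ and $\delta\in(0,1)$. There is a constant $C$, independent of $K$, of $\mathcal T$ and of the admissible solver, such that the output of Algorithm 2 has the following properties.*

(a) *Every $x\in X^K$ satisfies*

$$V(x)\le CK^{-1+\delta},\qquad\max_{z\in\Omega}\min_j\big(f_j(x)-f_j(z)\big)\le CK^{-1+\delta}.$$

(b) *For every $z\in\Omega$, some $x\in X^K$ satisfies*

$$F(x)\le F(z)+\big(\Gamma+CK^{-1+\delta}\big)e.$$

(c) *If the solver is continuous, then for each $K$ we have $\Gamma\le1/K$ on all sufficiently fine triangulations.*

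**Proof.** We first prove, for every vertex $w$ and every $z\in\Omega$, that

$$V(x(w))\le CK^{-1+\delta},\qquad\min_{j:\,w_j>0}\big(f_j(x(w))-f_j(z)\big)\le CK^{-1+\delta}.\tag{19}$$

All states lie in the compact convex set $Z$, so we may assume $K\ge m$. Each stage has at most $K$ iterations, and hence $\varepsilon_k=K^{-3}\le k^{-3}$ throughout it. It is therefore the initial part of a run covered by Theorem 4.5.

*A long stage produces an accurate state.* Some stage $l$ has $t_l\ge K/m$. Since $t_l>0$, we have $w_j>0$ for all $j\in I_l$. Also $\lfloor t_l\rfloor\ge K/(2m)$. By Theorem 4.5(a) with $\delta/2$, iterate $\lfloor t_l\rfloor$ is $(I_l,\rho)$-accurate, where $\rho=CK^{-1+\delta/2}\ge1/K$.

By Lemma 4.6, the stage ends in an $(I_l,5\rho)$-accurate state $(\tilde x,\tilde\mu)$. Since $g(z)\le0$, Definition 4.1 yields

$$\min_{j\in I_l}\big(f_j(\tilde x)-f_j(z)\big)\le5\rho(B+5\tau\rho)+25\tau\rho^2\le CK^{-1+\delta}.\tag{20}$$

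*Later stages preserve this progress.* Suppose that a stage on $I'$ starts from an $(I,\rho')$-accurate state, with $I\subseteq I'$ and $\rho'\ge1/K$. Take as $u^0$ the vector $u$ of Definition 4.1, so that $r_0\le\rho'$. By Lemma 4.6 and (11), all residuals of the stage satisfy

$$r_k^2\le16(\rho')^2+2D/(hK^2)\le C(\rho')^2.$$

All its iterates are thus $(I',C\rho')$-accurate. By Lemma 4.6, so is its interpolated final state, with a larger constant. By (10) with $a=0$, and by convexity for the interpolation, no objective in $I'$ increases by more than

$$C\big(\rho'+K(\rho')^2\big)\le2CK(\rho')^2.$$

Fewer than $m$ stages follow stage $l$, and their index sets contain $I_l$. Hence $V(x(w))\le C\rho$ and

$$F_{I_l}(x(w))\le F_{I_l}(\tilde x)+CK\rho^2e.$$

Since $K\rho^2=O(K^{-1+\delta})$, this and (20) prove (19). Part (a) follows.

(b) Fix $z\in\Omega$, and label each vertex $w$ with an index attaining the minimum in (19). By Lemma 2.2, some simplex has vertices $w^1,\dots,w^m$ with labels $1,\dots,m$. For every $j$,

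$$f_j(x(w^1))\le f_j(x(w^j))+\Gamma\le f_j(z)+\Gamma+CK^{-1+\delta}.$$

Either $x(w^1)$ belongs to $X^K$, or a point of $X^K$ dominates it. This proves (b).

(c) The construction defines $x(w)$ for every $w\in\Delta$. With a continuous solver, the state at time $t$ is jointly continuous in $t$ and in the initial state. Hence $x(w)$ is continuous on each closed region $w_{j_1}\ge\dots\ge w_{j_m}$.

The definitions agree where these regions overlap. Indeed, the times $t_l$ depend only on the sorted values, and a stage with $t_l=0$ changes nothing. If $t_l>0$, then $I_l=\{j:w_j\ge w_{j_l}\}$ does not depend on how ties are broken. Thus $F(x(\cdot))$ is uniformly continuous on $\Delta$, which proves (c). □

**Corollary 4.8.** *In the setting of Theorem 4.7, let $K\to\infty$ with triangulations for which $\Gamma\to0$. Then every point of the Pareto front is the limit of $F(x^K)$ for some choice of $x^K\in X^K$. If all objectives are strictly convex, $X^K$ converges to the Pareto set in Hausdorff distance.*

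**Proof.** Let $z$ be Pareto optimal, and choose $x^K$ by Theorem 4.7(b). Every limit point $\bar x$ is feasible and satisfies $F(\bar x)\le F(z)$, so $F(\bar x)=F(z)$. Compactness of $Y$ gives $F(x^K)\to F(z)$.

Under strict convexity we have $\bar x=z$, since otherwise their midpoint would dominate $z$. The same argument shows that weakly Pareto optimal points are Pareto optimal. By Theorem 4.7(a), all limit points of the lists are then Pareto optimal. Within the compact set $Y$, these two inclusions imply Hausdorff convergence. □

**Remark 4.1.** The rate $k^{-1/2}$ would not suffice for these arguments. It does not make $\sum r_k^2$ finite, and it leaves the term $K\rho^2$ of order one. Both Theorem 4.5(b) and Theorem 4.7 depend on Lemma 4.4.

**Remark 4.2.** Our bounds count multiplier updates per point. We do not bound the total number of gradient evaluations, or the number of vertices needed to reach $\Gamma\le1/K$. Assumption 4.1 is also more restrictive than the setting of Cocchi, Lapucci and Mansueto (2021), which allows nonconvex objectives, unbounded feasible sets and the absence of a Slater point.

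## 5. Worst-case examples

We now examine the hypotheses and the exponents of Theorem 4.5. All examples have $\tau=1$, satisfy Assumption 4.1, and use exactly stationary subproblem solutions. At states not mentioned, the solver may be the one of Proposition 4.2(a).

### 5.1. Two objectives

Let $n=1$, $F(x)=(-2x,-3x)$ and $g(x)=(x,-x-2)$. For $|x|\le1$ and multipliers $(\mu,0)$ with $\mu\in[2,3]$, the residual is $(x,0)$ and

$$\mathcal L=\big((\mu-2)x+x^2/2,\ (\mu-3)x+x^2/2\big).$$

Such a point is stationary exactly when $\mu+x\in[2,3]$.

*Damping cannot be dropped.* Let $\gamma=1$. From $(x,\mu)=(1,3)$, the choice $x^+=-1$ changes $\mathcal L$ from $(\frac32,\frac12)$ to $(-\frac12,\frac12)$ and gives $\mu^+=2$. From $(-1,2)$, the choice $x^+=1$ changes $\mathcal L$ from $(\frac12,\frac32)$ to $(\frac12,-\frac12)$ and gives $\mu^+=3$. Both choices are admissible, so the method cycles through an infeasible point.

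*Descent cannot be dropped.* For any $\gamma\in(0,1)$, start from $\mu=5/2$ and alternate $x=1/4$ and $x=-1/4$. Every iterate is stationary for its subproblem, and the states cycle.

*The exponent cannot exceed one.* Start from $(x,\mu)=(1/K,2)$. For $k\le K$,

$$\mu^{k-1}+x=2+\big(\gamma(k-1)+1\big)/K\in[2,3].$$

Steepest descent therefore leaves $x$ unchanged, and $V(x^K)=1/K$. No bound of order $o(1/k)$ holds uniformly over bounded sets of initial states.

### 5.2. Many objectives

In the next example the multipliers rotate in a plane. Rotations are also the source of the worst case of the proximal point method for monotone operators (Gu and Yang, 2020).

**Proposition 5.1.** *For every $K\ge1$ and $\gamma\in(0,1)$, there is a problem with two variables and $m=\lceil32\sqrt K\rceil$ linear objectives on which an admissible run has $r_K\ge1/(20\sqrt K)$. The constants $B$ and $D$ can be chosen independently of $K$.*

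**Proof.** Let $\Pi$ be the regular $m$-gon inscribed in the unit circle, with vertices $v^1=(1,0),v^2,\dots,v^m$. Put $c=(2,2)$ and

$$f_j(x)=-(c+v^j)\cdot x,\qquad g(x)=(x,-x-c).$$

For $\|x\|\le1$ and multipliers $(c+y,0)$ with $y\in\Pi$, the residual is $(x,0)$ and $\nabla\mathcal L_j=y+x-v^j$.

Let $r=1/(10\sqrt K)$, $y^0=(1,0)$ and $x^0=(0,r)$. Define

$$q^k=\operatorname{proj}_\Pi(y^k+x^k),\qquad x^{k+1}=q^k-y^k,\qquad y^{k+1}=y^k+\gamma x^{k+1}.$$

By induction and nonexpansiveness of the projection, $y^k\in\Pi$ and $\|x^k\|\le r$. The point $x^{k+1}$ is stationary because $y^k+x^{k+1}\in\Pi$. The vector $\xi^k=x^k-x^{k+1}$ is an outer normal to $\Pi$ at $q^k$, so $(q^k-v^j)\cdot\xi^k\ge0$ for all $j$. By convexity, no $\mathcal L_j$ increases from $x^k$ to $x^{k+1}$. The run is thus admissible. The constraints are fixed, and $\ell$ and the initial states are bounded, so $B$ and $D$ can be chosen independently of $K$.

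Write $a\wedge b=a_1b_2-a_2b_1$. Since $\Pi$ lies between the centered discs of radii $\cos(\pi/m)$ and $1$,

$$q^k\cdot\xi^k\ge\cos(\pi/m)\|\xi^k\|,\qquad|q^k\wedge\xi^k|\le\sin(\pi/m)\|\xi^k\|\le r\|\xi^k\|.$$

As $\|y^k-q^k\|\le r$, it follows that $y^k\cdot\xi^k\ge\|\xi^k\|/2$ and $|y^k\wedge\xi^k|\le2r\|\xi^k\|$. Summation by parts gives

$$\frac12\sum_{k<K}\|\xi^k\|\le y^0\cdot x^0-y^K\cdot x^K+\gamma\sum_{k=1}^K\|x^k\|^2\le r+Kr^2\le0.11.$$

Finally, $y^{k+1}\wedge x^{k+1}=y^k\wedge x^k-y^k\wedge\xi^k$ and $y^0\wedge x^0=r$. Therefore

$$r_K=\|x^K\|\ge y^K\wedge x^K\ge r-0.44\,r\ge r/2.\qquad\square$$

Theorem 4.5(c) is thus optimal in order. For $\delta<1/2$, the constant in Theorem 4.5(a) must depend on $m$.

## 6. Conclusions

We considered convex multi-objective problems with a bounded feasible set and a Slater point. Common multipliers can force an unbounded penalty on such problems. With individual, damped multipliers, every fixed penalty and every admissible solver give convergence, at a rate whose exponent is arbitrarily close to the scalar one. This rate is fast enough to preserve the progress made on subsets of the objectives. With a continuous solver and sufficiently fine triangulations, it leads to an approximation of the entire Pareto front.

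Two questions remain open: whether the loss $k^\delta$ can be removed for fixed $m$, and how many runs are needed to attain a prescribed spread.
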